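# Exact tail asymptotics for fluid models driven by $c$ servers in series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stable fluid buffer driven by $c$ identical exponential servers in series with Poisson arrivals. Each server feeds the buffer at its own positive rate while it is busy, and the buffer drains at a constant rate below the peak input rate. We prove that the stationary level satisfies $P\{X>x\}\sim Cx^{-\kappa}e^{-\alpha^*x}$, and we determine $\alpha^*$ and $\kappa$. As the fluid rates vary, the exponents that occur are exactly the numbers $\kappa=(mn-1)/2$ with integers $1\le m\le n\le c+1$. The number of tail types is therefore the number of distinct entries in the $(c+1)\times(c+1)$ multiplication table.

## 1 Introduction

In a Markov-modulated fluid model, the content of a buffer changes at a rate determined by a background Markov chain. For a finite irreducible chain, the stationary content has an asymptotically exponential tail. For an infinite chain, a power of $x$ may multiply the exponential, and one would like to know how this power reflects the structure of the background.

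The buffer driven by an $M/M/1$ queue was solved by Virtamo and Norros [13] and by Adan and Resing [1]. Van Doorn and Scheinhardt [6] treated birth-death backgrounds. Li, Liu and Zhao [9] applied the kernel method, surveyed in [14], to an $M/M/c$ background. Under an assumption on the zeros of an auxiliary function, they found three types of tail: one produced by a pole, and two with the factors $x^{-1/2}$ and $x^{-3/2}$. The same factors appear in two-node networks; see Foley and McDonald [7].

The list in [9] does not grow with the number of parallel servers. We ask how many types there are when the same $c$ servers work in series.

The closest work on this background concerns its time-dependent behaviour. Blanc [4] analysed two queues in series, and related quarter-plane walks with boundary weights were solved by Beaton, Owczarek and Rechnitzer [2]. Rákos and Schütz [12] found a determinantal transition kernel for any number of stations. Dieker and Warren [5] used it to determine the relaxation time, and suggested that sharp asymptotics should also be accessible. They pointed to Puchała and Rolski [11], where the exponent $(n^2-1)/2$ arises for the collision time of $n$ Brownian particles drifting towards one another. We know of no earlier exact tail asymptotics for a fluid buffer driven by a line of two or more queues.

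We take the input rate to be a positive linear combination of the indicators that the servers are busy. For this model we obtain the following.

1. **Exact asymptotics for every $c$.** Theorem 5.1 covers all fluid rates for which the buffer is stable and not always empty, including the thresholds between types. An explicit equation classifies the stations as stable, critical or overloaded. The exponent is $(mn-1)/2$, where $m-1$ stations are overloaded and $n-m$ are critical. As in [9], the multiplicative constant involves the boundary probabilities.

2. **The complete list of types.** Every pair $1\le m\le n\le c+1$ occurs (Theorem 5.2). This gives $3,6,9,14,18,\dots$ types for $c=1,2,3,4,5,\dots$. The classical exponents $0,\frac12,\frac32$ correspond to the entries $1,2,4$ of the $2\times2$ table. The pairs with $m<n$ occur at thresholds, like the classical exponent $\frac12$.

Section 2 introduces the model and expresses the tail through the unreflected input. Section 3 identifies the decay rate and gives an integral formula for the relevant transition kernel, which is analysed in Section 4. The main theorems are in Section 5. Section 6 treats special cases, including a two-sided estimate for the nonlinear rates of [9] when the filling rate is small. Section 7 concludes, and Appendix A proves the Tauberian-type lemma that we need.

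## 2 Model description and fundamental equation

Customers arrive in a Poisson stream of rate $\lambda\in(0,1)$ and visit stations $1,\dots,c$ in order. Each station has one exponential server of rate $1$ and unlimited waiting room. The vector $Z(t)$ of queue lengths is a Markov chain on $\mathcal Z=\mathbb Z_+^c$ with stationary distribution $(1-\lambda)^c\lambda^{|z|}$, where $|z|=z_1+\dots+z_c$. We write $N=c+1$.

The net input rate of the buffer in state $z$ is
$$r(z)=\sum_{k=1}^c a_k\mathbf 1\{z_k>0\}-d,\qquad a_1,\dots,a_c>0 .$$
With $a=a_1+\dots+a_c$, we assume throughout that
$$\lambda a<d<a. \tag{2.1}$$
The first inequality is the stability condition. Without the second, the buffer is always empty.

Let $Z$ be stationary on the whole time axis, and put
$$S(t)=\int_0^t r(Z(u))\,du,\qquad X(t)=\sup_{u\le t}\,(S(t)-S(u)).$$
Then $(X,Z)=(X(0),Z(0))$ is the stationary state of the fluid model. Define the boundary measure
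$$\ell(z)=r(z)^-\,P\{X=0,\ Z=z\},\qquad r^-=\max(-r,0).$$
It satisfies
$$0\le \ell(z)\le d\,\lambda^{|z|}. \tag{2.2}$$

Our fundamental equation is a form of the Beneš identity [3, 10]. Here $E_z$ denotes expectation for the chain started at $z$.

**Theorem 2.1.** *The measure $\ell$ is not zero. For every $B\subset\mathcal Z$ and every Borel function $\varphi\ge0$,*
$$\int_{\mathbb R}\varphi(y)P\{X>y,Z\in B\}\,dy=\sum_z\ell(z)\int_0^\infty E_z[\varphi(S(t));Z(t)\in B]\,dt. \tag{2.3}$$

*Proof.* Let $Y(t)=\int_{-t}^0r(Z(u))^-\mathbf 1\{X(u)=0\}\,du$. Then
$$X(0)=X(-t)+S(0)-S(-t)+Y(t).$$
The variables $X(-t)$ are identically distributed and $S(0)-S(-t)\to-\infty$. Hence the continuous nondecreasing process $Y$ tends to infinity, and in particular $\ell\ne0$.

The measure $dY$ is carried by the times at which $X(-t)=0$. Therefore
$$\int_0^\infty\varphi(S(0)-S(-t))\,dY(t)=\int_0^\infty\varphi(X(0)-Y(t))\,dY(t)=\int_{-\infty}^{X(0)}\varphi(y)\,dy .$$
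Multiply by $\mathbf 1\{Z(0)\in B\}$ and take expectations. Since $X(-t)$ depends only on the history of $Z$ up to time $-t$, the Markov property gives (2.3). $\square$

## 3 Decay rate and transition kernel

For $\alpha\in\mathbb C$, let
$$\nu_k(\alpha)=1-\alpha a_k,\qquad \beta(\alpha)=\lambda+c-\alpha(a-d).$$
For real $\alpha$ and $\eta$, define positive numbers $u_0,\dots,u_c$ by
$$u_k=\max(u_0,\nu_k(\alpha))\quad(1\le k\le c),\qquad u_0u_1\cdots u_c=\lambda e^\eta. \tag{3.1}$$
The product increases strictly from $0$ to $\infty$ with $u_0$, so the solution is unique. Put
$$\Lambda(\alpha,\eta)=u_0+\dots+u_c-\beta(\alpha).$$

**Lemma 3.1.** *We have*
$$\partial_\alpha\Lambda=\sum_{k=1}^ca_k\frac{u_0}{u_k}-d,\qquad \partial_\eta\Lambda=u_0. \tag{3.2}$$
*The function $\Lambda(\cdot,0)$ is convex and has exactly one positive zero $\alpha^*$. Moreover, $v:=\partial_\alpha\Lambda(\alpha^*,0)>0$.*

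*Proof.* The function $u_0$ is continuous, nondecreasing in $\alpha$, and strictly increasing in $\eta$. Let one of the two variables vary. Each $u_0-\nu_k$ is then strictly increasing, so the $u_i$ are smooth except at finitely many points.

Away from those points, (3.1) gives $\sum_i u_i'/u_i=0$. Hence
$$\sum_iu_i'=\sum_iu_i'\Big(1-\frac{u_0}{u_i}\Big)=\sum_{k=1}^c\nu_k'\Big(1-\frac{u_0}{u_k}\Big).$$
This proves (3.2), which extends to the exceptional points by continuity.

Each $u_0/u_k$ is nondecreasing in $\alpha$, so $\Lambda(\cdot,0)$ is convex. It vanishes at $0$ with slope $\lambda a-d<0$, and its slope is $a-d>0$ for large $\alpha$. The remaining claims follow. $\square$

Let $w^*=(u_0,\dots,u_c)$ at $(\alpha,\eta)=(\alpha^*,0)$, and put $g=w_0^*$ and $\nu_k^*=\nu_k(\alpha^*)$. Writing $\Sigma(w)$ and $\Pi(w)$ for the sum and the product of the coordinates of $w$, we have
$$\Sigma(w^*)=\beta(\alpha^*),\qquad \Pi(w^*)=\lambda. \tag{3.3}$$
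We call the stations in
$$I_+=\{k:\nu_k^*>g\},\qquad I_0=\{k:\nu_k^*=g\},\qquad I_-=\{k:\nu_k^*<g\}$$
*stable*, *critical* and *overloaded*, respectively. Set
$$m=1+|I_-|,\qquad b=|I_0|,\qquad n=m+b,\qquad \kappa=\frac{mn-1}{2}. \tag{3.4}$$
Thus $w^*$ consists of $n$ copies of $g$ and the numbers $\nu_k^*$, $k\in I_+$.

Since $g\le\lambda^{1/N}<1$ and $\nu_k^*<1$, we may fix $\varrho$ with $\max_iw_i^*<\varrho<1$. In estimates, $C$ and $\delta$ denote positive constants that may change from line to line.

Let $A(t)$ count the arrivals in $(0,t]$. For $j\in\mathbb Z$, define
$$K_t^\alpha(z,z';j)=E_z\big[e^{\alpha S(t)};\,Z(t)=z',\ |z|+A(t)=j\big],\qquad K_t^\alpha(z,z')=\sum_jK_t^\alpha(z,z';j).$$

To compute this kernel, let $x_c$ count the departures from the line, and let $x_i=x_c+Z_{i+1}+\dots+Z_c$. The vector $\mathbf x$ is a Markov chain on $\mathbb W=\{\mathbf x\in\mathbb Z^N:x_0\ge\dots\ge x_c\}$. Its generator plus multiplication by $\alpha r$ equals $\lambda^{-x_0}(H-\beta)\lambda^{x_0}$, where
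$$Hf(\mathbf x)=f(\mathbf x+\mathbf e_0)+\sum_{k=1}^c\Big[\mathbf 1\{x_k<x_{k-1}\}f(\mathbf x+\mathbf e_k)+\nu_k\mathbf 1\{x_k=x_{k-1}\}f(\mathbf x)\Big].$$
For $0\le i\le c$, put $\sigma_i(z)=z_{i+1}+\dots+z_c$ and $\hat\sigma_i(z)=z_1+\dots+z_i$. The Feynman–Kac formula gives
$$\lambda^{|z|}K_t^\alpha(z,z';j)=\lambda^je^{t(H-\beta)}(\mathbf x,\mathbf y),\qquad x_i=\sigma_i(z),\quad y_i=j-\hat\sigma_i(z'). \tag{3.5}$$

**Lemma 3.2.** *For real $(\alpha,\eta)$ near $(\alpha^*,0)$ and all $t,z,z'$,*
$$\lambda^{|z|}\sum_je^{\eta j}K_t^\alpha(z,z';j)\le e^{t\Lambda(\alpha,\eta)}\varrho^{|z|+|z'|}. \tag{3.6}$$
*For each $\varepsilon>0$ there are $C,\delta>0$ such that*
$$\lambda^{|z|}\sum_{|j-gt|>\varepsilon t}K_t^{\alpha^*}(z,z';j)\le Ce^{-\delta t}\varrho^{|z|+|z'|}. \tag{3.7}$$

*Proof.* Let $f(\mathbf x)=\prod_iu_i^{x_i}$. Since $\nu_k\le u_k$, we have $Hf\le\Sigma(u)f$. Adding a multiple of the identity makes $H$ a nonnegative matrix, so $e^{tH}f\le e^{t\Sigma(u)}f$.

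By (3.1) and (3.5), the left side of (3.6) is therefore at most $e^{t\Lambda}\prod_iu_i^{\sigma_i(z)+\hat\sigma_i(z')}$. Near $(\alpha^*,0)$, all $u_i$ are at most $\varrho$. Since $\sigma_0(z)=|z|$ and $\hat\sigma_c(z')=|z'|$, we obtain (3.6).

Finally, $\Lambda(\alpha^*,\eta)=g\eta+o(\eta)$. Chernoff's inequality, with small $\eta$ of each sign, gives (3.7). $\square$

Let $q_i(w)=\prod_{k>i}(w-\nu_k)$ for $0\le i\le c$. The next formula is due to Rákos and Schütz [12, Theorem 1] for positive $\nu_k$. We verify it for the complex values needed here.

**Lemma 3.3.** *For $\mathbf x,\mathbf y\in\mathbb W$,*
$$e^{tH}(\mathbf x,\mathbf y)=\det_{0\le i,l\le c}\left[\oint e^{tw}w^{x_i-y_l-1}\frac{q_i(w)}{q_l(w)}\frac{dw}{2\pi\mathrm i}\right],$$
*where the contour is a circle enclosing $0$ and all the $\nu_k$.*

*Proof.* Denote the determinant by $\Delta_t(\mathbf x)$, for any $\mathbf x\in\mathbb Z^N$. Differentiating its rows gives $\partial_t\Delta_t(\mathbf x)=\sum_i\Delta_t(\mathbf x+\mathbf e_i)$. If $x_k=x_{k-1}$, then $\Delta_t(\mathbf x+\mathbf e_k)-\nu_k\Delta_t(\mathbf x)$ is a determinant with two equal rows, because $(w-\nu_k)q_k=q_{k-1}$. Thus $\partial_t\Delta_t=H\Delta_t$ on $\mathbb W$.

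At $t=0$, entry $(i,l)$ is the coefficient of $w^{y_l-x_i}$ in the expansion of $q_i/q_l$ at infinity. This function has leading term $w^{l-i}$, and it is a polynomial if $i\le l$.

If $y_k>x_k$ for some $k$, all entries with $l\le k\le i$ vanish. If $y_k<x_k$ for some $k$, all entries with $i\le k\le l$ vanish. In either case the zero block has $N+1$ rows and columns in total, so the determinant is zero. If $\mathbf x=\mathbf y$, the matrix is triangular with unit diagonal.

Both sides of the formula are entire in $t$. Since $H$ has finite range, the above shows that their Taylor coefficients agree. $\square$

Introduce the symmetric polynomials in $w=(w_0,\dots,w_c)$
$$P_z(w)=\frac{\det[w_l^{\sigma_i(z)}q_i(w_l)]}{\det[w_l^{c-i}]},\qquad \hat P_z(w)=\frac{\det[w_l^{\hat\sigma_i(z)}q_0(w_l)/q_i(w_l)]}{\det[w_l^{i}]}.$$
They depend on $\alpha$, and $P_0=\hat P_0=1$. For a vector of any length, let $V(w)=\prod_{i\ne l}(w_i-w_l)$. For a symmetric polynomial $F$, put
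$$J_{t,j}[F]=\frac1{N!}\oint\!\cdots\!\oint e^{t(\Sigma(w)-\beta)}\Big(\frac{\lambda}{\Pi(w)}\Big)^jF(w)V(w)\prod_{i=0}^c\frac{dw_i}{2\pi\mathrm i\,w_iq_0(w_i)}. \tag{3.8}$$
Andréief's identity states that
$$\det\Big[\int f_i\,g_l\,d\mu\Big]=\frac1{N!}\int\det[f_i(w_l)]\det[g_i(w_l)]\prod_ld\mu(w_l).$$
Applied to Lemma 3.3 and (3.5), it gives
$$\lambda^{|z|}K_t^\alpha(z,z';j)=J_{t,j}[P_z\hat P_{z'}]. \tag{3.9}$$

Let $\|F\|$ be the maximum of $|F|$ on the polydisc $\{|w_i|\le\varrho\text{ for all }i\}$.

**Lemma 3.4.** *The polynomials $P_z$ and $\hat P_z$ have degree at most $|z|$ in each variable, and*
$$\|P_z\|+\|\hat P_z\|\le C(1+|\alpha|)^C\varrho^{|z|/2}.$$

*Proof.* In each variable, the numerators have degree at most $|z|+c$ and the denominators have degree $c$.

Choose distinct radii $\varrho_0,\dots,\varrho_c$ in $(\varrho,\sqrt\varrho)$. On the torus $|w_i|=\varrho_i$, the denominators are bounded away from zero, and the numerators are bounded by $C(1+|\alpha|)^C\varrho^{|z|/2}$. The maximum principle completes the proof. $\square$

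## 4 Asymptotic analysis of $K_t^\alpha(z,z')$

In this section $\alpha=\alpha^*+\mathrm i\theta$ with $\theta$ real, so that $\operatorname{Re}\nu_k=\nu_k^*$. We need the asymptotics of the kernel at $\theta=0$, together with bounds on two time derivatives for all $\theta$. The derivatives will be represented by the polynomial
$$D(w)=\Sigma(w)-\beta(\alpha)-\mathrm i\theta v-g\Big(\frac{\Pi(w)}\lambda-1\Big).$$
The limit will involve the positive constant
$$R^*=\frac1\lambda\prod_{k\in I_+}\frac{(\nu_k^*-g)^m}{\prod_{l\in I_-}(\nu_k^*-\nu_l^*)}\prod_{l\in I_-}(g-\nu_l^*)^{-n}$$
and the function
$$\Psi(s)=\frac1{n!}\int_{(1+\mathrm i\mathbb R)^n}V(\zeta)\prod_{i=1}^ne^{(\zeta_i^2/2-s\zeta_i)/g}\,\zeta_i^{-b}\,\frac{d\zeta_i}{2\pi\mathrm i}.$$

**Lemma 4.1.** *There are $\varepsilon,\delta,t_0,C>0$ with the following property. Let $\theta\in\mathbb R$, $t\ge t_0$ and $|j-gt|\le\varepsilon t$, and put $s=(j-gt)/\sqrt t$. If $F$ is a symmetric polynomial of degree at most $gt/4$ in each variable, then for $p=0,1,2$,*
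$$|J_{t,j}[D^pF]|\le C\|F\|\Big(t^{-mn/2-p}e^{-|s|/(2g)}+(1+|\theta|)^2e^{-\delta t}\Big). \tag{4.1}$$
*If $\theta=0$, $F$ is fixed, $t\to\infty$ and $s\to s_0\in\mathbb R$, then*
$$t^{mn/2}J_{t,j}[F]\to R^*F(w^*)\Psi(s_0). \tag{4.2}$$

*Proof.* We take $\varepsilon\le g/4$, so that $j\ge3gt/4$, and we take $t_0$ large.

*Step 1: contours.* Two of the $\nu_k$ coincide exactly when their real parts do. Surround each distinct $\nu_k$, $k\in I_+$, by a circle of a small fixed radius $\varepsilon_1$. Choose $\varepsilon_1$, independently of $\theta$, so that the closed discs are disjoint and lie in $g+\varepsilon_1<\operatorname{Re}w<\varrho$. We call these the *stable circles*.

Let $\Gamma^+$ be the upward line $\operatorname{Re}w=g+t^{-1/2}$. Let $\Gamma^-$ consist of the upward line $\operatorname{Re}w=g-t^{-1/2}$ and, if $b>0$, the circle of radius $t^{-1/2}/(2N)$ around the common value of the $\nu_k$, $k\in I_0$.

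In each variable, the integrand of $J_{t,j}[D^pF]$ is $e^{tw}$ times a rational function that is $O(|w|^{-2})$ at infinity. We may therefore replace every contour in (3.8) by the stable circles together with $\Gamma$, where $\Gamma$ is either $\Gamma^+$ or $\Gamma^-$.

On these contours $0<\operatorname{Re}w_i\le\varrho$. The maximum principle gives
$$|F(w)|\le\|F\|\prod_i\max(1,|w_i|/\varrho)^{gt/4}\le\|F\|\prod_i(|w_i|/\operatorname{Re}w_i)^{gt/4}.$$
Also $(|w_i|/\operatorname{Re}w_i)^2\ge1+(\operatorname{Im}w_i)^2$. Using (3.3), we obtain
$$\Big|e^{t(\Sigma(w)-\beta)}\Big(\frac\lambda{\Pi(w)}\Big)^jF(w)\Big|\le\|F\|\,e^{t\Phi}\prod_i\big(1+(\operatorname{Im}w_i)^2\big)^{-gt/4}, \tag{4.3}$$
where
$$\Phi=\sum_i\Big(\operatorname{Re}w_i-\frac jt\log\operatorname{Re}w_i\Big)-\sum_i\Big(w_i^*-\frac jt\log w_i^*\Big).$$

*Step 2: residues at the stable stations.* We use the following fact. Let $Q$ be monic of degree $l$, with its zeros inside a union of disjoint discs. Let $G$ be symmetric in $k$ variables and analytic when each variable lies in the closed discs. Integrating over the boundary circles gives
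$$\frac1{k!}\oint\!\cdots\!\oint V(\zeta)G(\zeta)\prod_{i=1}^k\frac{d\zeta_i}{2\pi\mathrm i\,Q(\zeta_i)}=\begin{cases}0,&k>l,\\ G(\text{zeros of }Q),&k=l.\end{cases} \tag{4.4}$$
For simple zeros this is the residue theorem: $V$ vanishes when two variables coincide, and its value at the vector of zeros is the product of the values of $Q'$ there. The general case follows by continuity.

Expand $J_{t,j}[D^pF]$ according to the number of variables on each stable circle. By (4.4), a term vanishes if some circle carries more variables than the multiplicity of its centre as a zero of $q_0$.

Next consider a term in which no circle carries more variables than this multiplicity, and some circle carries fewer. Up to a permutation, $\operatorname{Re}w$ is then close to a vector obtained from $w^*$ by replacing at least one coordinate $\nu_k^*>g$ by $g$. The function $u-g\log u$ has its unique minimum at $g$. Hence $\Phi\le-2\delta$ for some $\delta>0$, provided that $\varepsilon$, $\varepsilon_1$ and $1/t_0$ are small.

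The factors not included in (4.3) are bounded by $Ct^C(1+|\theta|)^2\prod_i(1+|\operatorname{Im}w_i|)^C$. These terms therefore contribute at most $C\|F\|(1+|\theta|)^2e^{-\delta t}$.

In the remaining terms, exactly $|I_+|=N-n$ variables lie on the stable circles. Write now $w=(w_1,\dots,w_n)$ for the other variables, and $W=(w,(\nu_k)_{k\in I_+})$. By (4.4), these terms sum to
$$\frac1{n!}\int_{\Gamma^n}e^{t(\Sigma(W)-\beta)}\Big(\frac\lambda{\Pi(W)}\Big)^j(D^pF)(W)\,R(w)V(w)\prod_{i=1}^n\frac{dw_i}{2\pi\mathrm i\prod_{k\in I_0}(w_i-\nu_k)}, \tag{4.5}$$
where
$$R(w)=\frac1{\Pi(W)}\prod_{k\in I_+}\frac{\prod_{i=1}^n(\nu_k-w_i)}{\prod_{l\in I_0\cup I_-}(\nu_k-\nu_l)}\prod_{l\in I_-}\prod_{i=1}^n\frac1{w_i-\nu_l}.$$
At $\theta=0$ and $w=(g,\dots,g)$, we have $R(w)=R^*$.

*Step 3: estimation of (4.5).* Write $\operatorname{Re}w_i=g+\xi_it^{-1/2}$, so that $|\xi_i|\le1$. Taylor's formula shows that, at $W$,
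$$t\Phi=-\frac sg\sum_{i=1}^n\xi_i+O(1).$$
For $s\ge0$, choose $\Gamma=\Gamma^+$. Then $\sum_i\xi_i=n$. For $s<0$, choose $\Gamma=\Gamma^-$. By (4.4), we may discard the terms with more than $b$ variables on its small circle. In the other terms,
$$\sum_i\xi_i\le-m+\frac b{2N}\le-\frac12.$$
In both cases, $e^{t\Phi}\le Ce^{-|s|/(2g)}$.

Let $T=\prod_i(1+\sqrt t\,|\operatorname{Im}W_i|)$, the product being over all $N$ coordinates of $W$. Then $|w_i-g|\le t^{-1/2}T$. Every factor in a denominator of $R$ has real part bounded away from zero. Consequently,
$$|R(w)|\le CT^C,\qquad |V(w)|\le Ct^{-n(n-1)/2}T^C,\qquad \prod_{i=1}^n\prod_{k\in I_0}|w_i-\nu_k|^{-1}\le Ct^{nb/2}.$$

We also have
$$|D(W)|\le Ct^{-1}T^C. \tag{4.6}$$
To see this, regard $D(W)$ as a polynomial in $\mathrm i\theta$ and the $w_i-g$. Its constant term vanishes by (3.3). The coefficient of $w_i-g$ is $1-g/g=0$. By (3.2), the coefficient of $\mathrm i\theta$ is
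$$-\sum_{k\in I_+}a_k+(a-d)-v+g\sum_{k\in I_+}\frac{a_k}{\nu_k^*}=0 .$$
If $I_+$ is nonempty, then $|\theta|\le Ct^{-1/2}T$, since $\operatorname{Im}\nu_k=-\theta a_k$. If $I_+$ is empty, then $v=a-d$ and $D(W)$ does not depend on $\theta$. This proves (4.6) in both cases.

Finally, for $t\ge t_0$ and real $y$,
$$(1+y^2/t)^{-gt/4}\le(1+y^2/t_0)^{-gt_0/4}. \tag{4.7}$$
For $t_0$ large enough, this implies, uniformly in $\theta$,
$$\int_{\Gamma^n}T^C\prod_i\big(1+(\operatorname{Im}W_i)^2\big)^{-gt/4}\,|dw_1|\cdots|dw_n|\le Ct^{-n/2}.$$
The total power of $t$ in the bound for (4.5) is
$$-\frac n2-\frac{n(n-1)}2+\frac{nb}2-p=-\frac{mn}2-p .$$
This proves (4.1).

*Step 4: the limit.* Let $\theta=0$ and $p=0$. Take $\Gamma=\Gamma^+$, whatever the sign of $s$, and substitute $w_i=g+\zeta_it^{-1/2}$ in (4.5). Then
$$e^{t(w_i-g)}(g/w_i)^j\to e^{(\zeta_i^2/2-s_0\zeta_i)/g}.$$
As $s$ is bounded, the estimates of Step 3 and (4.7) justify dominated convergence. This gives (4.2). $\square$

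With $\alpha=\alpha^*$ in $P_z$ and $\hat P_z$, define
$$h(z)=\lambda^{-|z|}P_z(w^*),\qquad \hat h(z)=\hat P_z(w^*),\qquad C_0=R^*\int_{\mathbb R}\Psi(s)\,ds .$$

**Theorem 4.1.** *For all sufficiently large $t$, uniformly in $\theta,z,z'$, and for $p=0,1,2$,*
$$\lambda^{|z|}\big|(\partial_t-\mathrm i\theta v)^pK_t^{\alpha^*+\mathrm i\theta}(z,z')\big|\le C(1+|\theta|)^C\,t^{-\kappa-p}\,\varrho^{(|z|+|z'|)/2}. \tag{4.8}$$
*Moreover, $0<C_0<\infty$, the functions $h$ and $\hat h$ are strictly positive, and*
$$\lim_{t\to\infty}t^\kappa K_t^{\alpha^*}(z,z')=C_0\,h(z)\hat h(z'). \tag{4.9}$$

*Proof.* From (3.8), for every symmetric polynomial $F$,
$$J_{t,j}[DF]=(\partial_t-\mathrm i\theta v)J_{t,j}[F]-g\big(J_{t,j-1}[F]-J_{t,j}[F]\big). \tag{4.10}$$

Take $F=P_z\hat P_{z'}$. By (3.5), a time derivative amounts to applying $H-\beta$. Thus, for $p\le2$, both $\partial_t^pJ_{t,j}[F]$ and $J_{t,j}[D^pF]$ are linear combinations of boundedly many terms
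$$\lambda^{|\tilde z|}K_t^\alpha(\tilde z,z';\tilde\jmath),\qquad \big||\tilde z|-|z|\big|\le2,\quad|\tilde\jmath-j|\le2,$$
with coefficients $O((1+|\theta|)^2)$.

Since $|K_t^\alpha|\le K_t^{\alpha^*}$, Lemma 3.2 shows that their sums over $j$ converge absolutely, and locally uniformly in $t$. The differences in (4.10) telescope, so
$$\lambda^{|z|}(\partial_t-\mathrm i\theta v)^pK_t^\alpha(z,z')=\sum_jJ_{t,j}[D^pF]. \tag{4.11}$$

By (3.6), this sum is at most $C(1+|\theta|)^2\varrho^{|z|+|z'|}$ in modulus. That proves (4.8) when $|z|+|z'|>gt/4$.

Suppose that $|z|+|z'|\le gt/4$. By (3.7), applied with $\varepsilon/2$, the terms with $|j-gt|>\varepsilon t$ contribute at most $C(1+|\theta|)^2e^{-\delta t}\varrho^{|z|+|z'|}$. To the other $O(t)$ terms we apply (4.1) and Lemma 3.4. Since $\sum_je^{-|s|/(2g)}\le C\sqrt t$, we obtain (4.8).

For $\theta=0$ and $p=0$, the right side of (4.11), multiplied by $t^\kappa$, is a Riemann sum in $s$ with mesh $t^{-1/2}$. Hence (4.1) and (4.2) give the integrability of $\Psi$ and the limit (4.9).

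It remains to prove positivity. Since $J_{t,j}[1]=K_t^{\alpha^*}(0,0;j)\ge0$, (4.2) shows that $\Psi\ge0$. By Andréief's identity, $\Psi$ is a nonzero constant times $\det[f^{(i+l)}]_{0\le i,l<n}$, where
$$f(s)=\int_{1+\mathrm i\mathbb R}e^{(\zeta^2/2-s\zeta)/g}\,\zeta^{-b}\,\frac{d\zeta}{2\pi\mathrm i}.$$
This determinant is the Wronskian of the entire functions $f,f',\dots,f^{(n-1)}$. They are linearly independent, because $f^{(b)}$ is a nonzero multiple of $e^{-s^2/(2g)}$. The Wronskian of linearly independent entire functions does not vanish identically. Hence $C_0>0$.

Irreducibility gives $K_1^{\alpha^*}(z,0)>0$, and
$$K_{t+1}^{\alpha^*}(z,0)\ge K_1^{\alpha^*}(z,0)K_t^{\alpha^*}(0,0).$$
As $h(0)=\hat h(0)=1$, (4.9) implies that $h(z)>0$. The same argument applied to $K_{t+1}^{\alpha^*}(0,z)$ gives $\hat h(z)>0$. $\square$

## 5 Exact tail asymptotics for the joint and marginal distributions

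For $B\subset\mathcal Z$, write $\hat h(B)=\sum_{z\in B}\hat h(z)$. This sum is finite by Lemma 3.4.

**Theorem 5.1.** *Assume (2.1). Let $\alpha^*$ and $v$ be as in Lemma 3.1, and let $\kappa=(mn-1)/2$ be as in (3.4). For every nonempty $B\subset\mathcal Z$,*
$$P\{X>x,\ Z\in B\}\sim C_1\,\hat h(B)\,x^{-\kappa}e^{-\alpha^*x}\qquad(x\to\infty),$$
*where*
$$C_1=C_0\,v^{\kappa-1}\sum_z\ell(z)h(z)\in(0,\infty).$$
*In particular, $P\{X>x\}\sim C_1\hat h(\mathcal Z)\,x^{-\kappa}e^{-\alpha^*x}$, and $P\{Z=z\mid X>x\}\to\hat h(z)/\hat h(\mathcal Z)$.*

*Proof.* The constant $C_1$ is finite by (2.2) and Lemma 3.4. It is positive by Theorems 2.1 and 4.1. Consider the measures
$$M_t(dy)=\sum_z\ell(z)\,E_z\big[e^{\alpha^*S(t)};\,S(t)\in dy,\ Z(t)\in B\big].$$
In view of (2.2), the estimates (3.6) and (4.8) can be summed over $z$ and $z'$. They give conditions (i) and (ii) of Lemma A.1, with $\psi(\eta)=\Lambda(\alpha^*+\eta,0)$. Dominated convergence in (4.9) gives condition (iii), with $L=C_0\hat h(B)\sum_z\ell(z)h(z)$.

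Put $U(y)=e^{\alpha^*y}P\{X>y,Z\in B\}$. Let $\varphi\ge0$ be smooth and compactly supported, with integral $1$. By (2.3) and Lemma A.1,
$$x^\kappa\int\varphi(y-x)U(y)\,dy=x^\kappa\int_0^\infty\!\!\int\varphi(y-x)\,M_t(dy)\,dt\longrightarrow C_1\hat h(B).$$

The function $e^{-\alpha^*y}U(y)$ is nonincreasing. Thus $\int\varphi(y-x)U(y)\,dy$ is at most $e^{\alpha^*\varepsilon}U(x)$ if $\varphi$ is supported in $[0,\varepsilon]$. It is at least $e^{-\alpha^*\varepsilon}U(x)$ if $\varphi$ is supported in $[-\varepsilon,0]$. Letting $x\to\infty$ and then $\varepsilon\to0$ gives $x^\kappa U(x)\to C_1\hat h(B)$. $\square$

The next theorem shows that all the exponents allowed by Theorem 5.1 occur.

**Theorem 5.2.** *Fix $c\ge1$ and $\lambda\in(0,1)$. As the positive rates $a_1,\dots,a_c,d$ vary subject to (2.1), the set of values of $\kappa$ is*
$$\Big\{\frac{mn-1}2:\ m,n\in\mathbb Z,\ 1\le m\le n\le c+1\Big\}.$$

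*Proof.* By (3.4), no other value is possible. Let $1\le m\le n\le N$ be given.

If $n=N$, put $g=\lambda^{1/N}$. If $n<N$, choose $g<\lambda^{1/N}$ so close to $\lambda^{1/N}$ that $\nu=(\lambda/g^n)^{1/(N-n)}<1$. In that case $\nu>g$.

Let $m-1$ of the $a_k$ equal $1-g/2$, let $n-m$ of them equal $1-g$, and let the remaining $N-n$ equal $1-\nu$. The solution of (3.1) at $(\alpha,\eta)=(1,0)$ then has $u_0=g$. It remains to arrange that $\alpha^*=1$.

The $u_i$ do not depend on $d$, so we may define
$$d=\int_0^1\sum_ka_k\frac{u_0(\alpha,0)}{u_k(\alpha,0)}\,d\alpha .$$
The integrand is continuous, nondecreasing and at most $a$. It equals $\lambda a$ at $\alpha=0$. It exceeds $\lambda a$ at $\alpha=1$, where $u_0/u_k>g>\lambda$. Hence (2.1) holds. By (3.2), $\Lambda(1,0)=0$, so $\alpha^*=1$. $\square$

**Remark 5.1.** Counting the distinct entries of the $N\times N$ multiplication table is a problem of Erdős. Ford [8] proved that their number has order
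$$\frac{N^2}{(\log N)^{\delta_0}(\log\log N)^{3/2}},\qquad \delta_0=1-\frac{1+\log\log2}{\log2}=0.086\ldots$$
By Theorem 5.2, this is the order of the number of tail types for $N-1$ servers in series.

**Remark 5.2.** Fix the $a_k$. By (3.2), $d$ is the average of $\sum_ka_ku_0/u_k$ over $\alpha\in[0,\alpha^*]$. So $\alpha^*$ increases continuously from $0$ to $\infty$ as $d$ increases from $\lambda a$ to $a$. Each station passes from stable to overloaded, and is critical at exactly one value of $d$. The stations do so in decreasing order of $a_k$, regardless of their positions in the line. Two stations are critical together exactly when their rates $a_k$ agree.

## 6 Special cases

In this section we write
$$\gamma=\lambda^{1/(c+1)},\qquad d_c=\gamma+\gamma^2+\dots+\gamma^c,\qquad \omega=\lambda+c-(c+1)\gamma .$$
Note that $c\lambda<d_c<c$ and $\omega=(1-\gamma)(c-d_c)>0$.

### 6.1 Input equal to the number of busy servers

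**Theorem 6.1.** *Let $a_1=\dots=a_c=1$ and $c\lambda<d<c$. Then $P\{X>x\}\sim Cx^{-\kappa}e^{-\alpha^*x}$ for some $C>0$, with the following values.*

*Case (i). If $d<d_c$, then $\kappa=0$, and $\alpha^*$ is the root in $(0,1-\gamma)$ of $\lambda\big((1-\alpha)^{-c}-1\big)=\alpha d$.*

*Case (ii). If $d=d_c$, then $\kappa=c/2$ and $\alpha^*=1-\gamma$.*

*Case (iii). If $d>d_c$, then $\kappa=c(c+2)/2$ and $\alpha^*=\omega/(c-d)$.*

*Proof.* For $0\le\alpha<1-\gamma$, (3.1) with $\eta=0$ gives $u_0=\lambda(1-\alpha)^{-c}<1-\alpha$. In this range $\Lambda(\alpha,0)=u_0-\lambda-\alpha d$. For $\alpha\ge1-\gamma$, all $u_i$ equal $\gamma$, and $\Lambda(\alpha,0)=\alpha(c-d)-\omega$.

Since $\Lambda(1-\gamma,0)=(1-\gamma)(d_c-d)$, the three cases correspond to $\alpha^*$ being less than, equal to, and greater than $1-\gamma$. They give $(m,n)=(1,1)$, $(1,N)$ and $(N,N)$, respectively. Apply Theorem 5.1. $\square$

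**Remark 6.1.** For $c=1$, the model of [9] with filling rate $r_+$ and unit service rate is this model with $d=1/(1+r_+)$, up to a rescaling of the level. The factor $x^{-3/2}$ therefore occurs when $\lambda(1+r_+)^2<1$. This differs from Section 6.1 of the July 2018 version of [9], which excludes that type for $c=1$. In this parameter range, the root $\tilde\alpha$ computed there belongs to the branch $Z_1$ of the kernel equation rather than to $Z_0$.

### 6.2 Two servers in series

Let $c=2$ and $a_1\ne a_2$. By Remark 5.2, as $d$ increases the model passes through five regimes in the following order.

| State of the two stations | $(m,n)$ | Factor multiplying $e^{-\alpha^*x}$ |
|---|---|---|
| both stable | $(1,1)$ | $1$ |
| one critical, one stable | $(1,2)$ | $x^{-1/2}$ |
| one overloaded, one stable | $(2,2)$ | $x^{-3/2}$ |
| one overloaded, one critical | $(2,3)$ | $x^{-5/2}$ |
| both overloaded | $(3,3)$ | $x^{-4}$ |

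The sixth type has the factor $x^{-1}$. It occurs when $a_1=a_2$ and both stations are critical.

### 6.3 The rates of Li, Liu and Zhao

In [9], the buffer fills at a rate $r_+>0$ when all servers are busy. Otherwise it drains at a rate equal to the number of idle servers. For $c\ge2$ this rule is not linear in the busy indicators. When $r_+$ is small, a comparison still gives the exact order of the tail.

**Theorem 6.2.** *Apply this rule to the $c$ servers in series, and suppose that $0<r_+<c(c-d_c)/d_c$. Then the stationary level $\tilde X$ is finite, and there are $C',C''>0$ such that, for all large $x$,*
$$C'x^{-c(c+2)/2}e^{-\omega x/r_+}\le P\{\tilde X>x\}\le C''x^{-c(c+2)/2}e^{-\omega x/r_+}.$$

*Proof.* Let $\tilde r(z)$ be the net input rate and $\iota(z)$ the number of idle servers. Then
$$r_+-(1+r_+)\,\iota(z)\le\tilde r(z)\le r_+-(1+r_+/c)\,\iota(z).$$
For $q\ge1+r_+/c$, the rate $r_+-q\,\iota(z)$ is $q$ times the rate of Theorem 6.1 with $d=c-r_+/q$. The assumption on $r_+$ gives
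$$c>d\ge\frac{c^2}{c+r_+}>d_c .$$
So Case (iii) applies to both comparison models. Their common decay rate is $\omega/(q(c-d))=\omega/r_+$. The supremum defining the stationary level is monotone in the rate function, and the result follows. $\square$

## 7 Concluding remarks

For parallel servers, the background is one-dimensional, and [9] finds no exponent larger than $3/2$. For servers in series, the exponent can be as large as $c(c+2)/2$, and the number of types grows almost quadratically in $c$.

The proof of Lemma 4.1 shows where the product $mn$ comes from. The $n$ variables that meet at the saddle point contribute $t^{-n^2/2}$. Each of the $n-m$ critical stations places a pole there and contributes $t^{n/2}$. Summing over the number of customers contributes $t^{1/2}$.

Two questions are left open. The first is the full classification for the nonlinear rates of Section 6.3. The second concerns unequal service rates. The equality of the service rates provided the bound $\max_iw_i^*<1$, which allowed us to sum over the initial and final queue lengths. For very unequal rates, we expect long initial or final queues to affect the tail.

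## Appendix A. A Tauberian-type lemma

**Lemma A.1.** *Let $(M_t)_{t\ge0}$ be a measurable family of finite measures on $\mathbb R$. Let $v>0$ and $\kappa\ge0$, and put $f_t(\theta)=\int e^{\mathrm i\theta(y-vt)}M_t(dy)$. Assume the following.*

*(i) For all $t\ge0$ and all $\eta$ near $0$, $\int e^{\eta y}M_t(dy)\le Ce^{t\psi(\eta)}$, where $\psi(\eta)=v\eta+o(\eta)$.*

*(ii) For some $t_0>0$, all $t\ge t_0$ and all real $\theta$, $f_t(\theta)$ is twice continuously differentiable in $t$, and $|\partial_t^pf_t(\theta)|\le C(1+|\theta|)^Ct^{-\kappa-p}$ for $p=0,1,2$.*

*(iii) $t^\kappa f_t(0)\to L$ as $t\to\infty$.*

*Then, for every smooth compactly supported $\varphi$,*
$$\lim_{x\to\infty}x^\kappa\int_0^\infty\!\!\int\varphi(y-x)\,M_t(dy)\,dt=L\,v^{\kappa-1}\int\varphi(y)\,dy .$$

*Proof.* Put $\tau=x/v$. By (i), the inner integral is at most $Ce^{-\eta x+t\psi(\eta)}$ in modulus.

For $t\le\tau/2$, choose a small $\eta>0$ with $\psi(\eta)\le3v\eta/2$. The bound is then at most $Ce^{-\eta x/4}$. For $t\ge2\tau$, choose a small $\eta<0$ with $\psi(\eta)\le3v\eta/4$. The bound is then at most $Ce^{-|\eta|vt/4}$.

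Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[1/3,3]$, and equal to $1$ on $[1/2,2]$. By these bounds, inserting $\chi(t/\tau)$ in the double integral causes an error that is exponentially small in $x$.

Write $\varphi(y)=\frac1{2\pi}\int\tilde\varphi(\theta)e^{\mathrm i\theta y}\,d\theta$, and substitute $t=\tau u$ and $\theta=\xi/x$. The truncated integral becomes
$$\frac{\tau^{1-\kappa}}{2\pi x}\int\tilde\varphi(\xi/x)\,G_x(\xi)\,d\xi,\qquad G_x(\xi)=\int\chi(u)\,e^{\mathrm i\xi(u-1)}\,\tau^\kappa f_{\tau u}(\xi/x)\,du. \tag{A.1}$$
By (ii) and two integrations by parts,
$$|G_x(\xi)|\le C(1+|\xi|/x)^C(1+|\xi|)^{-2}.$$
Since $\tilde\varphi$ decreases rapidly, $|\tilde\varphi(\xi/x)G_x(\xi)|\le C(1+|\xi|)^{-2}$, uniformly for large $x$.

For each $\varepsilon>0$, (i) and Chernoff's inequality give $M_t\{y:|y-vt|>\varepsilon t\}\le Ce^{-\delta t}$ for some $\delta>0$. Hence
$$|f_t(\theta)-f_t(0)|\le\varepsilon|\theta|t\,f_t(0)+Ce^{-\delta t}.$$
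As $\varepsilon$ is arbitrary, (iii) implies that $\tau^\kappa f_{\tau u}(\xi/x)\to Lu^{-\kappa}$ for fixed $u>0$ and $\xi$.

Dominated convergence and Fourier inversion now give
$$\frac1{2\pi}\int\tilde\varphi(\xi/x)G_x(\xi)\,d\xi\longrightarrow\frac{L\tilde\varphi(0)}{2\pi}\int\!\Big(\int\chi(u)u^{-\kappa}e^{\mathrm i\xi(u-1)}\,du\Big)d\xi=L\tilde\varphi(0).$$
Finally, $\tilde\varphi(0)=\int\varphi$ and $\tau^{1-\kappa}/x=v^{\kappa-1}x^{-\kappa}$, so (A.1) gives the claim. $\square$
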